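# Road Network Calculus with Spillback: Travel Time Bounds and the Exact Stability Condition of Merge Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a network calculus for road networks in which queues spill back. Roads follow the kinematic wave model with concave fundamental diagrams, merges have fixed priorities, diverges are first-in-first-out with fixed turning fractions, and arrivals obey affine arrival curves with rates $r$. Composing residual services in series gives false guarantees in this model. We obtain valid min-plus rules by measuring service on arbitrary sets of instants. The rules assign to each entry $i$ a number $T_i(r)$, independent of road lengths and bursts. On every tree-like network, $\max_i T_i(r)\le 1$ gives explicit travel time bounds. On other networks, $\max_i T_i(r)\le 1/2$ suffices, provided that their circuits satisfy a no-gridlock condition. On merge trees, the first condition is also necessary for boundedness at all road lengths, when the diagrams are strictly concave, or triangular with priority shares that each approach can use. For merge trees without off-ramps whose capacities lie within a ratio $R$, the largest load that is always safe is exactly $1/(1+\ln R)$.

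**Keywords:** network calculus, kinematic waves, spillback, maximum travel time, min-plus algebra.

## Notations

| | |
|---|---|
| $d_x,\ s_x,\ y_x$ | demand, supply and flow at interface $x$. |
| $Y_x(t_1,t_2)$ | cumulated flow on $[t_1,t_2]$, with $Y_x(t)=Y_x(0,t)$. |
| $U_j$ | cumulated arrivals at entry $j$. |
| $\sigma_j,\ r_j$ | burst and rate of entry $j$. |
| $c,\ L,\ K,\ q$ | capacity, length, storage and fundamental diagram of a road. |
| $p_1,p_2$ | priorities at a merge. |
| $\gamma_1,\gamma_2$ | turning fractions at a diverge. |
| $A_x,\ B_x$ | arrival profile and service profile at $x$. |
| $\beta_i,\ T_i$ | service profile and clearing time of entry $i$. |
| $*$ | $(F*G)(\theta)=\min_{0\le u\le\theta}\{F(u)+G(\theta-u)\}$. |
| $\oslash$ | $(F\oslash G)(\theta)=\sup_{u\ge0}\{F(\theta+u)-G(u)\}$. |
| $e_i$ | the $i$-th unit vector. |

## 1 Introduction

A guaranteed arrival time requires a travel time bound that holds for every admissible demand. Network calculus provides such bounds for data networks (Chang, 2000), (Le Boudec & Thiran, 2001). It was carried over to a single road in (Farhi, Haj-Salem & Lebacque, 2013). That article also outlines a procedure for tree-like networks: find a residual service at each merge, then compose the services along the route. It leaves the residual services open, and names cyclic dependencies as a main obstacle to larger networks. With spillback, such dependencies appear even on a tree, since two merging flows can hold each other back far upstream.

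Later work treats itineraries whose downstream supply is a given input (Farhi, Haj-Salem & Lebacque, 2014), and flow-controlled tandems crossed by one flow (Zippo & Stea, 2023). Exact worst cases are known for one shared link (Parekh & Gallager, 1993), (Burchard & Liebeherr, 2018), and for trees of servers with unlimited buffers (Bouillard, 2018). Traffic networks with constant inflows are studied in (Coogan & Arcak, 2015). Instability below nominal capacity is known for bandwidth sharing with priorities (Bonald & Massoulié, 2001). It is also known for freeways with random capacities (Jin & Amin, 2017), where the necessary condition and the sufficient condition for stability differ. We know of no exact condition for networks with spillback and bursty arrivals.

This article gives a calculus for such networks, and an exact condition for merge trees. Section 2 recalls the tools. Section 3 presents the model and the calculus, and shows by an example that series composition fails. Section 4 derives travel time bounds. On tree-like networks, it removes the cyclic dependencies without any loss of throughput. Section 5 proves that on merge trees, for strictly concave diagrams or for triangular ones with usable priority shares, no larger set of rates can be guaranteed independently of the road lengths. It also determines the worst loss of capacity caused by bursts.

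## 2 Review in network calculus

The arrivals $U$ have the *arrival curve* $\sigma+rt$ if $U(t_2)-U(t_1)\le\sigma+r(t_2-t_1)$ for all $t_1\le t_2$. The classical theory propagates such curves with three operations. Services in series are convolved, and an output is bounded by a deconvolution. When two flows share a service $\beta$ with weights $p_1,p_2$, the first one receives a residual service of the form $\max(p_1\beta,\beta-\alpha)$, where $\alpha$ bounds the second. We use the same operations, in a different order and on a different variable.

We also need two standard facts about finite, continuous, piecewise affine functions on $[0,\infty)$.

- **(C1)** An affine function below the maximum of two convex functions lies below one of their convex combinations. The symmetric statement holds for the minimum of two concave functions.
- **(C2)** If a concave function lies below a convex function, some affine function lies between them.

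## 3 Guaranteed service on a road network (the model)

A network is a finite connected set of elements, joined output to input at *interfaces*. Each interface carries a demand $d$, a supply $s$ and the flow $y=\min(d,s)$. There are five kinds of elements.

- An **entry** $j$ has a capacity $c_j$, a locally bounded arrival rate $u_j$ and an unlimited first-in-first-out queue. Its demand is $c_j$ when the queue is not empty, and $\min(c_j,u_j)$ otherwise.
- An **exit** offers a constant supply $c$, its capacity.
- A **road** has a length $L$ and a concave Lipschitz diagram $q$, which vanishes at $0$ and $\rho_{\rm jam}$ and has maximum $c$. Its storage is $K=L\rho_{\rm jam}$. The density is an entropy solution of $\partial_t\rho+\partial_x q(\rho)=0$, with traces $\rho_{\rm in},\rho_{\rm out}$ whose flows are $y_{\rm in},y_{\rm out}$. The road offers $s_{\rm in}=\max_{\rho\ge\rho_{\rm in}}q(\rho)$ and $d_{\rm out}=\max_{\rho\le\rho_{\rm out}}q(\rho)$.
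- A **merge** has inputs $1,2$, an output $0$, and positive priorities with $p_1+p_2=1$. It satisfies
$$d_0=d_1+d_2,\qquad s_1=\max(p_1s_0,\ s_0-d_2).$$
- A **diverge** has an input $0$, outputs $1,2$, and positive turning fractions with $\gamma_1+\gamma_2=1$. It satisfies
$$s_0=\min(s_1/\gamma_1,\ s_2/\gamma_2),\qquad d_1=\gamma_1\min(d_0,\ s_2/\gamma_2).$$

Every formula for a junction also holds with $1$ and $2$ exchanged. These are the rules of (Daganzo, 1995). They give $y_0=y_1+y_2$ at a merge and $y_l=\gamma_ly_0$ at a diverge. Two junctions are never adjacent, and the network starts empty. Our statements concern every trajectory of the model; for existence theory see (Garavello & Piccoli, 2006). The travel time of a car includes its wait at the entry.

The *geometry* consists of the lengths and the diagrams, the capacities being fixed. A network is *tree-like* if its undirected graph is a tree. Cutting an interface then leaves an *upstream side* and a *downstream side*.

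We assume throughout the following no-gridlock condition, which goes back to the beltway analysis of (Daganzo, 1996).

**(G)** Along each directed circuit, the product of the priorities is at least the product of the turning fractions.

It is void in the absence of directed circuits. Under (G) there are numbers $g_x>0$ such that $g\le c$ at exits, $g_{\rm in}\le\min(c,g_{\rm out})$ on roads, $g_l\le p_lg_0$ at merges, and $g_0\le g_l/\gamma_l$ at diverges. Indeed, in logarithms these are difference constraints without a negative cycle.

**The calculus.** Fix a time interval, and let $z_j$ be the number of cars that entry $j$ releases during it. We attach to each interface two functions $A(\theta;z)$ and $B(\theta;z)$. The variable $\theta\ge0$ is the measure of a set of instants, which need not be consecutive.

| Element | Arrival profile | Service profile |
|---|---|---|
| entry $j$ | $A=\min(c_j\theta,z_j)$ | $\beta_j=B*c_j\theta$ |
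| exit | | $B=c\theta$ |
| road | $A_{\rm out}=\min(A_{\rm in},c\theta)$ | $B_{\rm in}=B_{\rm out}*c\theta$ |
| merge | $A_0=A_1+A_2$ | $B_1=\max(p_1B_0,\ B_0-A_2)$ |
| diverge | $A_1=\gamma_1\big(A_0\oslash(B_2/\gamma_2)\big)$ | $B_0=(B_1/\gamma_1)*(B_2/\gamma_2)$ |

On a tree-like network these rules have a unique solution, since $A_x$ is computed from the upstream side of $x$ and $B_x$ from its downstream side. With $n$ elements and $z$ fixed, each profile has $O(n)$ pieces, so the computation takes $O(n^2)$ operations. On any other network, we start from $A_x=+\infty$ and $B_x=g_x\theta$ and apply the rules any fixed number of times.

Each profile carries a constant, its *slack*. This is the sum of the slacks of the profiles from which it is computed, multiplied by the same factors $\gamma$ as in the rule, plus $K$ for a road. Starting profiles have slack zero. We write $k_x$ for the slack of $B_x$, and $k_i$ for that of $\beta_i$. On a tree-like network without diverges, $k_i$ is the total storage.

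By induction, all finite profiles are piecewise linear and positively homogeneous in $(\theta,z)$. Each $A$ is nonnegative, concave and nondecreasing in $(\theta,z)$. Each $B_x$ is convex in $(\theta,z)$, nonincreasing in $z$, zero at $\theta=0$, and at least $g_x\theta$. Hence the *clearing time*
$$T_i(z)=\sup\{\theta\ge0:\ \beta_i(\theta;z)\le z_i\}$$
is finite, concave, homogeneous and nondecreasing, and $T_i(z)\ge z_i/c_i$. It does not depend on the geometry.

To follow arrivals through the network we use
$$h_x(\mu)=(y_x-\mu)^+-(\mu-s_x)^+=\min\big(\max(d_x,\mu),s_x\big)-\mu .$$
The negative term accounts for the cars that a blocked road stores and later releases at capacity. The next two lemmas are proved in Appendix A.

**Lemma 1.** On a road, over any time interval, for $0\le\lambda\le c$ and $0\le\mu<c$:

(a) $\int(\lambda-s_{\rm in})^+\le\int(\lambda-s_{\rm out})^++K$;

(b) $\int(\lambda-d_{\rm out})^+\le\int(\lambda-d_{\rm in})^++K$;

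(c) $\int h_{\rm out}(\mu)\le\int h_{\rm in}(\mu)+K$.

**Lemma 2.** At almost every time, $s_x\ge g_x$. A car crosses a road in time at most $K/g_{\rm in}$.

**Theorem 1.** Consider a network satisfying (G), with any geometry and any arrivals. Let $z_j$ be the number of cars released by entry $j$ during an interval $I$. Then, for every interface $x$ and every measurable $E\subset I$,
$$\int_E s_x\ \ge\ B_x(|E|;z)-k_x .$$
If the queue at entry $i$ is not empty in the interior of $I$, then
$$z_i\ge\beta_i(|I|;z)-k_i\qquad\text{and}\qquad |I|\le T_i(z+k_ie_i).\tag{1}$$

**Proof.** Call a profile with slack $k$ *valid* at $x$ if, respectively,
$$\int_I(\lambda-s_x)^+\le m+k\quad\text{whenever }\lambda\ge0\text{ and }\lambda\theta-m\le B(\theta)\text{ for all }\theta,$$
$$\int_I h_x(\mu)\le m+k\quad\text{whenever }\mu\theta+m\ge A(\theta)\text{ for all }\theta .$$
In the second line, $\mu,m\ge0$ because $A\ge0$. The exit profiles and the starting profiles are valid, by Lemma 2. We show that each rule preserves validity. An infinite argument produces $A=+\infty$, $A_{\rm out}=c\theta$ or $B_1=p_1B_0$, which are covered by the easy cases below.

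*Road, service.* A minorant of $B_{\rm in}$ is a minorant of $B_{\rm out}$ and has $\lambda\le c$. Apply Lemma 1(a).

*Road and entry, arrivals.* Let $\mu\theta+m\ge\min(A_{\rm in},c\theta)$. If $\mu\ge c$, then $h_{\rm out}(\mu)\le0$. Otherwise (C1) gives $\kappa\in(0,1]$ and $\mu'\in[0,\mu]$ with
$$\mu=\kappa\mu'+(1-\kappa)c,\qquad A_{\rm in}\le\mu'\theta+m/\kappa .$$
Since $y_{\rm out}\le c$, we have $h_{\rm out}(\mu)\le\kappa h_{\rm out}(\mu')$, and Lemma 1(c) concludes. For entry $j$, take $A_{\rm in}\equiv z_j$ and use $\int_Ih(\mu')\le\int_Iy=z_j$ in place of the lemma.

*Merge, arrivals.* By (C2), a majorant of $A_1+A_2$ is a sum of majorants of $A_1$ and $A_2$, with slopes $\mu_1,\mu_2$. Put $d_l'=\max(d_l,\mu_l)$. Raising one demand can only lower the other supply. So $h_l(\mu_l)+\mu_l=\min(d_l',s_l)$ is at least the flow that input $l$ would get under the demands $d'_1,d'_2$. Those flows sum to $\min(d_1'+d_2',s_0)$. Therefore $h_0(\mu_1+\mu_2)\le h_1(\mu_1)+h_2(\mu_2)$.

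*Merge, service.* Let $\lambda\theta-m\le B_1$. If $\lambda\theta-m\le p_1B_0$, the inequality $s_1\ge p_1s_0$ suffices. Suppose not. By (C1) there is $\kappa\in(0,1]$ with $\lambda\theta-m\le\pi B_0-\kappa A_2$, where $\pi=p_1+\kappa p_2$. By (C2) there are $\mu,m'\ge0$ with
$$A_2\le\mu\theta+m',\qquad(\lambda+\kappa\mu)\theta-(m-\kappa m')\le\pi B_0 .\tag{2}$$
In particular $0\le m-\kappa m'\le m$. If $p_1\mu\ge p_2\lambda$, multiplying the second inequality by $p_1/\pi$ gives $\lambda\theta-m\le p_1B_0$, which was excluded. Hence $p_1\mu<p_2\lambda$. We claim that, at each instant,
$$(\lambda-s_1)^+\le(\lambda+\kappa\mu-\pi s_0)^++\kappa h_2(\mu).\tag{3}$$

- If $s_2\ge\mu$, then $h_2(\mu)=(y_2-\mu)^+$. Since $y_2\ge\min(d_2,p_2s_0)$, we have $s_1=p_1s_0+(p_2s_0-d_2)^+\ge\pi s_0-\kappa y_2$. This gives (3).
- If $s_2<\mu$, then $h_2(\mu)=s_2-\mu\ge p_2s_0-\mu$. The right side of (3) is then at least $\lambda-p_1s_0\ge\lambda-s_1$. It is also positive, because $p_2s_0<\mu<p_2\lambda/p_1$.

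Integrating (3) and using (2) bounds $\int_I(\lambda-s_1)^+$ by $m$ plus the two slacks.

*Diverge, service.* Write $\hat B_l=B_l/\gamma_l$ and $\hat s_l=s_l/\gamma_l$. If $\lambda\theta-m\le\hat B_1*\hat B_2$, the numbers $m_l=\sup_\theta(\lambda\theta-\hat B_l)$ satisfy $m_1+m_2\le m$. Conclude with
$$(\lambda-s_0)^+\le(\lambda-\hat s_1)^++(\lambda-\hat s_2)^+.\tag{4}$$

*Diverge, arrivals.* If $\mu\theta+m\ge A_0\oslash\hat B_2$, then $A_0\le m+\hat B_2*\mu\theta$. By (C2), some $\nu\theta+m'$ lies between these two functions. Then $0\le\nu\le\mu$, and $\nu\theta-(m-m')\le\hat B_2$. By (4),
$$h_1(\gamma_1\mu)/\gamma_1\le(y_0-\nu)^+-(\nu-\hat s_1)^+\le h_0(\nu)+(\nu-\hat s_2)^+ .$$
Integration gives validity.

Finally, take a minorant that touches $B_x$ at $|E|$, and use $\int_Es_x\ge\lambda|E|-\int_I(\lambda-s_x)^+$. This proves the first assertion. For (1), take a minorant that touches $\beta_i$ at $|I|$. It is a minorant of the profile $B$ at the entry, and $\lambda\le c_i$. Since $y_i=\min(c_i,s_i)$ on $I$, the same computation gives the first inequality of (1). The second follows because $\beta_i$ is nonincreasing in $z$. ∎

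**Example 1.** Entry 1 feeds a road, both of capacity 1. The road merges with entry 2, of capacity 2, into an exit of capacity 2. The priorities are proportional to the capacities, so $p_1=1/3$. Let $r_2=1$.

The classical residual rate at the merge is $2-r_2=1$. Series composition with the road would therefore promise entry 1 the rate 1. Our rules give
$$\beta_1(\theta;r)=\max(2\theta/3,\ 2\theta-1)*\theta=\max(2\theta/3,\ \theta-1/4),$$
so the guaranteed rate is $\beta_1(1;r)=3/4$. Theorem 3 will show that any $r_1>3/4$ is unstable under large enough bursts, in every geometry. During a burst at entry 2, the road is held to the flow $2/3$. It cannot make up the loss afterwards, since its flow never exceeds 1. ∎

## 4 Road network calculus

Let entry $j$ have the arrival curve $\sigma_j+r_jt$, with $r_j>0$. Choose a supergradient $w_i$ of $T_i$ at $r$. By the properties of $T_i$,
$$T_i(z)\le w_i\cdot z\ \text{ for all }z\ge0,\qquad T_i(r)=w_i\cdot r,\qquad w_{ij}\ge0,\qquad w_{ii}>0 .$$
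Put $\xi_i=\sum_{j\ne i}w_{ij}r_j$, so that $\xi_i<T_i(r)$. When $T_i(r)\le1$, define
$$f_i=\frac{w_i\cdot\sigma+w_{ii}k_i}{1-\xi_i},\qquad P_{ij}=\frac{w_{ij}r_j}{1-\xi_i}\ \ (j\ne i),\qquad P_{ii}=0 .$$

The matrix $P$ records the dependencies between entries: a queue accumulated at $j$ can later be released in front of the cars of $i$. The next lemma, proved in Appendix B, removes the cycles among these dependencies. It plays the role of the feasible ordering of (Parekh & Gallager, 1993).

**Lemma 3.** On a tree-like network, the supergradients can be chosen so that the relation "$j\ne i$ and $w_{ij}>0$" has no cycle.

**Theorem 2.** Consider a network satisfying (G), with any geometry and any bursts. Suppose that $T_i(r)\le1$ for all $i$, and that $P$ has spectral radius less than 1. Then the travel time of a car from entry $i$ is at most
$$\big((\mathrm{Id}-P)^{-1}f\big)_i+\sum_{\text{roads of its route}}K/g_{\rm in}.\tag{5}$$
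The condition on $P$ holds:

(i) on every tree-like network, with the supergradients of Lemma 3;

(ii) on every network, if $T_i(r)\le1/2$ for all $i$.

**Proof.** We use the time-stopping method (Le Boudec & Thiran, 2001). Fix a horizon $H$. Let $D_j\le H$ be the largest age reached by a car waiting at entry $j$ up to time $H$.

Suppose that the queue at $i$ is not empty at time $t\le H$. Let $t_0$ be the arrival time of its oldest car, and let $t_1\le t_0$ be the last time at which it was empty. On $I=[t_1,t]$,
$$z_i\le\sigma_i+r_i(t_0-t_1),\qquad z_j\le\sigma_j+r_j(t-t_1+D_j)\quad(j\ne i).$$
The second bound holds because $j$ releases during $I$ only cars that arrived after $t_1-D_j$. By (1), $t-t_1\le w_i\cdot z+w_{ii}k_i$. Hence
$$(1-\xi_i)(t-t_1)-w_{ii}r_i(t_0-t_1)\le w_i\cdot\sigma+w_{ii}k_i+\sum_{j\ne i}w_{ij}r_jD_j .$$
Since $w_{ii}r_i\le1-\xi_i$, the left side is at least $(1-\xi_i)(t-t_0)$. Thus $D\le f+PD$, and so $D\le(\mathrm{Id}-P)^{-1}f$ for every $H$. Lemma 2 bounds the time spent on the roads.

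In case (i), $P$ is nilpotent. In case (ii), its row sums are $\xi_i/(1-\xi_i)<1$. ∎

## 5 Optimality on merge trees

A *merge tree* is a tree-like network whose diverges, if any, are free off-ramps. This means that output 2 is an exit, of capacity at least $\gamma_2$ times that of the element feeding the diverge. The *route* of an entry is its path that avoids the off-ramps. The network of Figure 6 in (Farhi, Haj-Salem & Lebacque, 2013) is a merge tree.

We say that the shares are *usable* if, at each merge,
$$p_l\min(c_0,c_1+c_2)\le c_l\qquad(l=1,2),$$
where $c_0,c_1,c_2$ are the capacities of the adjacent elements. Priorities proportional to capacities, $p_l=c_l/(c_1+c_2)$, always have this property. We consider three settings.

- **(a)** The diagrams are given and strictly concave. The priorities are arbitrary.
- **(b)** The diagrams are given and triangular, and the shares are usable.
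- **(c)** The whole geometry is given and arbitrary, the shares are usable, and every merge on the route of $i$ has an entry as its other input.

**Theorem 3.** Consider a merge tree with positive rates $r$.

1. In setting (a) or (b), fix any positive bursts $\sigma$. Travel times are bounded for each choice of road lengths, under all arrivals with curves $\sigma_j+r_jt$, if and only if
$$\max_iT_i(r)\le1 .$$
If $T_i(r)>1$, the queue at $i$ grows linearly for some lengths and some periodic arrivals.
2. In setting (c), if $T_i(r)>1$, the queue at $i$ grows linearly in the given geometry, for some periodic arrivals with rates at most $r$.

The worst-case arrivals come from the following lemma, proved in Appendix C.

**Lemma 4.** Let $r\ge0$ and $b>\beta_i(1;r)$, in one of the three settings. There are road lengths (the given ones in setting (c)), a constant $\eta$, and periodic piecewise constant arrival rates at the entries $j\ne i$, with means at most $r_j$, such that
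$$Y_i(t_1,t_2)\le b(t_2-t_1)+\eta$$
on every interval on which the arrivals follow this pattern.

**Proof of Theorem 3.** Sufficiency is Theorem 2(i). Let $T_i(r)>1$. Since $\beta_i$ is convex and vanishes at $0$, we have $\beta_i(1;r)<r_i$. Apply Lemma 4 with $b<r_i$, and feed entry $i$ at the constant rate $r_i$. Its queue at time $t$ is at least $(r_i-b)t-\eta$.

Periodic arrivals of mean at most $r_j$ have an arrival curve of rate $r_j$ and finite burst. This proves part 2. For part 1, multiply all lengths and times by a small factor. The model is invariant under this scaling, which keeps the rates and multiplies the bursts by the same factor. ∎

The clearing time itself has an exact meaning. Suppose that entry $j$ receives at most $z_j$ cars in all, with $z_i>0$. By (1), no car waits at $i$ longer than $T_i(z+k_ie_i)$, and $k_i$ tends to zero with the storage. Conversely, in setting (a) or (b), let $0<\theta<T_i(z)$. Apply Lemma 4 with the rates $z/\theta$ and with $b<z_i/\theta$, and scale it down until $\eta$ and the period are negligible. Run it for the whole periods contained in $[0,\theta]$, and let $z_i$ cars reach $i$ almost at once. The last of them waits for a time arbitrarily close to $\theta$, or longer. So $T_i(z)$ is the limit of the worst wait at $i$, over all lengths, as the total storage tends to zero.

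We finally compare $T_i(r)$ with the *load* $\Lambda$. This is the largest ratio, over entries, roads and exits, of the total rate crossing the element to its capacity. A *corridor* is a chain of roads joined by merges whose side inputs are entries.

**Corollary 1.** Consider merge trees without diverges whose capacities lie within a ratio $R>1$.

1. If $\Lambda\le1/(1+\ln R)$, travel times are bounded for every geometry and all bursts.
2. For each $\Lambda>1/(1+\ln R)$, some corridor of load $\Lambda$ is unstable in every geometry, under large enough bursts.
3. With priorities proportional to capacities, some corridor with $n$ merges and $R=2^n$ is unstable in the same sense at a load below $4/n$.

**Proof.** 1. Let $c_{ij}$ be the smallest capacity on the common part of the routes of $i$ and $j$. Going upstream along the route of $i$, we have $B_x(\theta)\ge\hat c_x(\theta-t_x)^+$. Here $\hat c_x$ is the smallest capacity after $x$, and $t_x$ is the sum of $r_j/c_{ij}$ over the entries that join after $x$. Indeed, a merge subtracts at most the sum of the rates that join, and a road replaces the slope by its minimum with $c$. Hence $T_i(r)\le\sum_jr_j/c_{ij}$.

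Let $F(v)$ be the sum of the $r_j$ with $c_{ij}\le v$. All these flows cross the last element of capacity at most $v$ on the route of $i$. So $F(v)\le\Lambda v$, and
$$T_i(r)\le\frac{F(c_{\max})}{c_{\max}}+\int_{c_{\min}}^{c_{\max}}\frac{F(v)}{v^2}\,dv\le\Lambda(1+\ln R).$$
Apply Theorem 2(i).

2. Entry 0 feeds road 0. For $1\le l\le n$, road $l-1$ and entry $l$ merge into road $l$. Entry $l$ and road $l$ have capacity $c_l=R^{l/n}$, and the exit has capacity $c_n$. Take $r_0=\Lambda$ and $r_l=\Lambda(c_l-c_{l-1})$.

If the priority of the main road is set to $0$ in the rules, the bound on $B_x$ in part 1 is an equality. Then
$$T_0(r)=\Lambda\big(1+n(1-R^{-1/n})\big),$$
which exceeds 1 for large $n$. The inequality $\beta_0(1;r)<r_0$ persists for a small positive priority, and the shares are then usable. Apply Theorem 3(2).

3. Take the same corridor with $c_l=2^l$, main priority $1/3$, and $r_l=2^{l+1}/n$ for $0\le l\le n$. The load is below $4/n$. Put
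$$\theta_l=\frac{n-l+1}{n},\qquad m_l=\frac{2^l}{n}\sum_{u=0}^{n-l}(2/3)^u .$$
We claim that $B(\theta_l)\le m_l$ at the input of road $l\ge1$. This is clear for $l=n$. Since $\frac23m_l\le\min(c_l\theta_l,r_l)$, the claim for $l$ gives $B(\theta_l)\le m_l/3$ at the output of road $l-1$. At its input we get $B(\theta_{l-1})\le m_l/3+2^{l-1}/n=m_{l-1}$. Finally $\theta_1=1$, so $\beta_0(1;r)\le m_1/3<2/n=r_0$. Apply Theorem 3(2). ∎

## Conclusion

Convolution, deconvolution and residual service remain valid under spillback, once they are applied to sets of instants and nested from downstream to upstream. They give travel time bounds on tree-like networks and, under a stronger condition on the rates, on all networks satisfying (G). On merge trees, in the settings of Section 5, they give exactly the rates that can be guaranteed without knowing the road lengths.

We have not proved a converse for general diverges or for networks that are not tree-like. A particular geometry may tolerate larger rates than the worst one. We also do not claim that (5) is tight as a function of the bursts.

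## Appendix A (Details on the roads)

For each constant $\bar\rho$, an entropy solution satisfies (Kružkov, 1970)
$$\Big[\int_0^L(\rho-\bar\rho)^+dx\Big]_{t_1}^{t_2}\le\int_{t_1}^{t_2}\Big(\mathbf 1_{\rho_{\rm in}>\bar\rho}\,(y_{\rm in}-q(\bar\rho))-\mathbf 1_{\rho_{\rm out}>\bar\rho}\,(y_{\rm out}-q(\bar\rho))\Big)dt.\tag{6}$$
The same holds for $(\bar\rho-\rho)^+$, with the flux $\mathbf 1_{\rho<\bar\rho}(q(\bar\rho)-y)$. In both cases the left side is at least $-K$.

**Proof of Lemma 1.** (a) Let $\bar\rho$ be the largest density with flow $\lambda$. The input term in (6) equals $-(\lambda-s_{\rm in})^+$. If $\rho_{\rm out}>\bar\rho$, then $y_{\rm out}=\min(c,s_{\rm out})$. So the output term, with its sign, is at most $(\lambda-s_{\rm out})^+$.

(b) Use $(\bar\rho-\rho)^+$, where $\bar\rho$ is the smallest density with flow $\lambda$. The flux at the output equals $(\lambda-d_{\rm out})^+$. If $\rho_{\rm in}<\bar\rho$, then $y_{\rm in}=\min(d_{\rm in},c)$. So the flux at the input is at most $(\lambda-d_{\rm in})^+$.

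(c) Let $\bar\rho$ be the smallest density with flow $\mu$. If $\rho_{\rm out}>\bar\rho$, then $d_{\rm out}>\mu$ and $h_{\rm out}(\mu)=y_{\rm out}-\mu$. Otherwise $h_{\rm out}(\mu)\le0$. At the input, $h_{\rm in}(\mu)\ge y_{\rm in}-\mu$ always. If $\rho_{\rm in}\le\bar\rho$, then $s_{\rm in}=c$ and $h_{\rm in}(\mu)\ge0$. Insert these bounds in (6). ∎

**Proof of Lemma 2.** Suppose that $s_x\ge g_x$ at all interfaces up to time $t$. On each road, let $\bar\rho$ be the largest density with flow $g_{\rm in}$. The road starts empty, so the computation in (a) gives $\rho\le\bar\rho$ up to time $t$.

Waves have finite speed. Hence the input trace stays at most $\bar\rho$, and $s_{\rm in}\ge g_{\rm in}$, for a further positive time that depends only on the geometry. The junction rules extend the bound to all interfaces, and we iterate. By concavity of $q$, cars move at speed at least $q(\bar\rho)/\bar\rho\ge g_{\rm in}/\rho_{\rm jam}$. ∎

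Appendix C uses two standard consequences of the Lax–Hopf formula (Newell, 1993), (Daganzo, 2005), (Claudel & Bayen, 2010). Cumulated flows are taken to be zero at negative times. With $\Gamma(\tau)=\max_\rho\{\tau q(\rho)+L\rho\}$,
$$Y_{\rm in}(t)\le M(t):=\min_{\tau\ge0}\{Y_{\rm out}(t-\tau)+\Gamma(\tau)\},\tag{7}$$
and $s_{\rm in}=c$ almost everywhere where (7) is strict.

For a triangular diagram, let $\tau$ and $\tau'$ be the crossing times of forward and backward waves. Then $K=c(\tau+\tau')$ and
$$Y_{\rm out}(t)\le Y_{\rm in}(t-\tau),\qquad Y_{\rm in}(t)\le Y_{\rm out}(t-\tau')+K.\tag{8}$$
Almost everywhere, $d_{\rm out}=c$ where the first inequality is strict, and $s_{\rm in}=c$ where the second is.

## Appendix B (Ordering of the entries)

**Proof of Lemma 3.** We *prune* the calculus: at each merge we number the inputs suitably, and replace the rule for input 2 by $B_2=p_2B_0$. For every $z$, pruning can only raise arrival profiles and lower service profiles. So the pruned clearing times $\tilde T_i$ are concave and satisfy $\tilde T_i\ge T_i$. We will choose the numbering so that $\tilde T_i(r)=T_i(r)$. A supergradient of $\tilde T_i$ at $r$ is then also one of $T_i$.

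Fix $z=r$ and keep the profiles $A$. Define $\tilde B\le B$ from the exits upstream, using the pruned rules. At a merge, the sets
$$J_l=\{\theta>0:\ p_l\tilde B_0(\theta)<A_l(\theta)\}$$
are initial intervals, since $\tilde B_0(\theta)/\theta$ is nondecreasing and $A_l(\theta)/\theta$ is nonincreasing. Number the inputs so that $J_2\subset J_1$. We prove by induction that, at each interface,
$$\tilde B(\theta)<A(\theta)\ \Longrightarrow\ \tilde B(\theta)=B(\theta).\tag{9}$$
This is trivial at an exit, and for $\theta=0$.

*Road.* Let $\tilde B_{\rm in}(\theta)=\tilde B_{\rm out}(u)+c(\theta-u)<A_{\rm in}(\theta)$. If this value is $c\theta$, we are done, because $B_{\rm in}(\theta)\le c\theta$. Otherwise $u>0$, $\tilde B_{\rm out}(u)<cu$, and
$$\tilde B_{\rm out}(u)/u\le\tilde B_{\rm in}(\theta)/\theta<A_{\rm in}(\theta)/\theta\le A_{\rm in}(u)/u .$$
Thus $\tilde B_{\rm out}(u)<A_{\rm out}(u)$. By (9), $B_{\rm out}(u)=\tilde B_{\rm out}(u)$, and so $B_{\rm in}(\theta)\le\tilde B_{\rm in}(\theta)$.

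*Merge.* If $\tilde B_1(\theta)<A_1(\theta)$, then $\tilde B_0(\theta)<A_0(\theta)$. So $\tilde B_0=B_0$ and $\tilde B_1=B_1$ at $\theta$.

If $\tilde B_2(\theta)<A_2(\theta)$, then $\theta\in J_2\subset J_1$. Adding the two inequalities gives $\tilde B_0(\theta)<A_0(\theta)$, so $\tilde B_0(\theta)=B_0(\theta)$. Since $\theta\in J_1$, we have $B_0-A_1<p_2B_0$ at $\theta$. Hence $B_2(\theta)=\tilde B_2(\theta)$.

*Diverge.* We first show that replacing $B_2$ by $\tilde B_2$ leaves $A_1$ unchanged. In the deconvolution, only those $u$ matter for which $A_0(\theta+u)-\tilde B_2(u)/\gamma_2>A_0(\theta)$. For them, subadditivity of $A_0$ gives $\tilde B_2(u)<\gamma_2A_0(u)\le A_2(u)$, so $\tilde B_2(u)=B_2(u)$. The same argument applies to $A_2$.

Now let $\tilde B_0(\theta)=\tilde B_1(\theta_1)/\gamma_1+\tilde B_2(\theta_2)/\gamma_2<A_0(\theta)$, with $\theta_1+\theta_2=\theta$. Then
$$\tilde B_1(\theta_1)<\gamma_1\big(A_0(\theta_1+\theta_2)-\tilde B_2(\theta_2)/\gamma_2\big)\le A_1(\theta_1),$$
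and likewise for output 2. By (9) at both outputs, $B_0(\theta)\le\tilde B_0(\theta)$. This completes the induction.

The pair $(A,\tilde B)$ therefore solves the pruned rules at $z=r$. The road argument with $A_{\rm in}\equiv r_i$ shows that $\tilde\beta_i=\beta_i$ wherever $\tilde\beta_i<r_i$. By continuity and convexity, $\tilde T_i(r)=T_i(r)$.

It remains to exclude cycles. The function $\tilde T_i$ can depend on $z_j$ only if the path from $i$ to $j$ in the tree never crosses a merge from input 2 to input 1. A cycle would give a closed walk that avoids this move and turns back only at entries.

Such a walk never recrosses an interface $x$ after crossing it in the direction of traffic. We use induction on the size of the downstream side of $x$. If $x$ leads to a road or a diverge, the walk leaves by an output, and never returns. If $x$ leads to a merge, the walk either leaves by the output or passes from input 1 to input 2. In the latter case, if it comes back, it must leave by the output. So it never recrosses $x$. The first step from an entry follows the traffic, so the walk cannot close. ∎

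## Appendix C (Worst-case arrivals)

**Proof of Lemma 4.** We prove the following statement for the interfaces $x$ on the route of $i$, going upstream.

*For all $r\ge0$ and $b>B_x(1;r)$, there are lengths and a periodic pattern of means at most $r$ on the downstream side of $x$, and a constant $\eta$, such that*
$$Y_x(t_1,t_2)\le b(t_2-t_1)+\eta\tag{10}$$
*whenever the pattern is followed on $[t_1,t_2]$. This holds whatever the earlier history, and whatever the lengths and traffic upstream.*

At the exit, the statement is trivial.

**Road.** Write $B_{\rm in}(1;r)=B_{\rm out}(\theta;r)+c(1-\theta)$. If $\theta=0$, use $y_{\rm out}\le c$. Otherwise $B_{\rm out}(\theta;r)=\theta B_{\rm out}(1;r/\theta)$. Take the pattern given by induction for the rates $r/\theta$, with tolerance $\varepsilon$ and constant $\eta$.

Let $\theta H$ be a large multiple of its period. Follow it for a time $\theta H$, stop the arrivals for a time $(1-\theta)H$, and repeat. The means are at most $r$. In each period, the outflow is at most $(B_{\rm in}(1;r)+\varepsilon)H+\eta$. This is at most $bH$ for small $\varepsilon$ and large $H$.

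So (10) holds for the *outflow* of the road, with a pattern and a constant that do not depend on its length. Adding $K$ gives (10) for the inflow. The same argument treats entry $i$, which will finish the proof. It also treats an off-ramp, after the flows are divided by $\gamma_1$.

**Merge.** Let the route use input 1. Put $a=A_2(1;r)$ and $\varphi(v)=\max(p_1v,v-a)$, so that $B_1(1;r)=\varphi(B_0(1;r))$. Take (10) at the output, with $b$ slightly above $B_0(1;r)$. It suffices to obtain (10) at input 1 with a rate arbitrarily close to $\varphi(b)$.

A free off-ramp satisfies $A_1=\gamma_1A_0$ and $d_1=\gamma_1d_0$. By induction on the side branch, there are thus constant arrival rates, at most $r_j$, whose stationary flows respect all capacities and deliver $a$ at input 2. We add them to the pattern. Lemma 1(b), applied along the branch, gives
$$\int_{t_1}^{t_2}(a-d_2)^+\le K',\tag{11}$$
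where $K'$ is the storage of the branch. If the branch ends with a road, the same bound holds for the demand at the input of that road.

Since $y_2\ge\min(d_2,p_2s_0)$, we have
$$y_1\le y_0-\min(a,p_2s_0)+(a-d_2)^+\le\varphi(y_0)+(a-d_2)^+.\tag{12}$$
If the shares are usable, we also have
$$d_2=c_2\ \Longrightarrow\ y_1\le p_1y_0,\tag{13}$$
because then $y_2\ge\min(c_2,p_2y_0)=p_2y_0$.

*Case 1: the shares are usable and input 2 is an entry.* Let $v\le v'$ be the first and last instants of $[t_1,t_2]$ at which its queue is empty, if there are any. Then $Y_2(v,v')=a(v'-v)$. Outside $[v,v']$, (13) applies. Using (10) on the three pieces gives $Y_1(t_1,t_2)\le\varphi(b)(t_2-t_1)+3\eta$. No length has been chosen, so this settles setting (c).

*Case 2: setting (b), and input 2 is a road.* Let $V$ be its cumulated inflow. Choose its length so that $\tau=n\ell$ in (8), with $\ell$ and the integer $n$ large. Cut $[t_1,t_2]$ into windows of length $\ell$.

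In a window, let $v\le v'$ be the first and last instants with $Y_2(t)=V(t-\tau)$, if there are any. As in Case 1, input 1 passes at most $\varphi(b)\ell+3\eta$ cars in the window, plus the *loss* $[a(v'-v)-Y_2(v,v')]^+$. Note that $Y_2(v,v')=V(v'-\tau)-V(v-\tau)$.

Suppose first that the second inequality of (8) is strict on $[v-\tau,v'-\tau]$. Then the road offers the supply $c_2\ge a$ there. The loss is at most the integral of $(a-d_{\rm in})^+$ over that interval. By (11), these losses total at most $K'+a\tau$.

Otherwise call the window *blocked*. Some $t\in[v-\tau,v'-\tau]$ then satisfies
$$Y_2(v')\ge V(t)=Y_2(t-\tau')+c_2(\tau+\tau').$$
The interval $[t-\tau',v']$ contains $[v'-\tau,v']$ and has length at most $\tau+\tau'+\ell$. Therefore
$$\int_{v'-\tau}^{v'}(c_2-y_2)\le c_2\ell .$$
The loss of any window is at most the integral of $c_2-y_2$ over its own interval $[v,v']$. In a group of $n$ consecutive windows, apply the last display to the last blocked one. It shows that the blocked windows of the group lose at most $c_2\ell$ in all. Hence (10) holds at input 1 with the rate $\varphi(b)+3\eta/\ell+c_2/n$.

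*Case 3: setting (a).* Let $c$ be the capacity of the element after the merge. If $B_0(1;r)=c$, then (11), (12) and $y_0\le c$ suffice. Otherwise that element is a road, and we may take $b<b'<c$ with $b'$ close to $b$. By the road step, its outflow satisfies (10) with a constant $\eta$ independent of $L$.

Since $q$ is strictly concave, $\Gamma'$ is continuous and nondecreasing from $0$ to $c$. Choose $\tau_1<\tau_2$ with $\Gamma'(\tau_1)=b$ and $\Gamma'(\tau_2)=b'$. The number $\Delta=\int_{\tau_1}^{\tau_2}(\Gamma'-b)$ is positive, and can be taken proportional to $L$. Choose $L$ so that $\Delta>\eta$.

Let $t_1'=t_1+\tau_1+(\eta+K)/(c-b)$. We claim that $M'\le b'$ almost everywhere on $(t_1',t_2]$. Let $\tau$ attain the minimum in (7) at such a time $t$. Then $M'(t)\le\Gamma'(\tau)$, so it is enough to exclude $\tau>\tau_2$. Minimality gives
$$Y_{\rm out}(t-\tau,\,t-\tau_1)\ge\Gamma(\tau)-\Gamma(\tau_1).$$

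- If $t-\tau\ge t_1$, the right side is at least $b(\tau-\tau_1)+\Delta$. This contradicts (10).
- If $t-\tau<t_1$, the left side is at most $c(\tau-\tau_1)-(c-b)(t-\tau_1-t_1)+\eta$, and the right side is at least $c(\tau-\tau_1)-K$. This contradicts $t>t_1'$.

The claim follows. Now work on $(t_1',t_2)$. Where $Y_0=M$, we have $y_0=M'\le b'$ almost everywhere, and (12) gives $y_1\le\varphi(b')+(a-d_2)^+$. On the open set where $Y_0<M$, we have $s_0=c>b'$, and (12) gives
$$y_1\le\varphi(b')+(y_0-b')+(a-d_2)^+ .$$
On a component of this set with $Y_0=M$ at both ends, the integral of $y_0-b'$ is nonpositive. At most two other components exist, and on each of them this integral is at most $\eta+K$. The initial interval $[t_1,t_1']$ contributes a constant. With (11), we obtain (10) at input 1 with the rate $\varphi(b')$.

Each step chooses the length of at most one road: the side road in Case 2, or the road after the merge in Case 3. Neither length was fixed at an earlier step. ∎
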